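# The Leading-Order Trade-off Between the Learning Period and the Convergence Time of Learning Automata That Do Not Know the Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite-time analyses of pursuit Learning Automata (LA) divide a run into a Learning Period and a Converging Period. The first ends at a time $t_0$, after which the probability of the optimal action behaves as a submartingale with confidence $1-\theta$. By evaluating a bound for one automaton, Zhang, Jiao, Oommen and Granmo observed that shortening this period can lengthen the whole run. We determine this trade-off, to leading order, over all automata that are not told the gap $H$ between the two best reward probabilities. The Environment is stationary with binary responses. The number of actions $r$, the error tolerance $\varepsilon$ and $\theta$ are fixed, with $\varepsilon+\theta<1/r$. Write $t_0=H^{-2}/\omega$, where $t_0$ and $\omega$ are at least 1 and do not decrease as $H\downarrow0$. If $\omega\to\infty$, the optimal convergence time is $c_rH^{-2}\ln\ln\omega$ for $\theta>0$, and $c_rH^{-2}\min\{\ln\omega,\ln\ln(1/H)\}$ for $\theta=0$, where $c_r=r^2/(2(r-1))$. Here "optimal" means that any larger constant is attained for all small gaps, while any smaller one fails, for every automaton, along a sequence of gaps tending to zero. A convergence time $O(H^{-2})$ is attainable exactly when $\omega$ is bounded. For $\theta>0$, the law is unchanged if the submartingale property is replaced by pathwise monotonicity.**

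Keywords: *Learning automata, Finite-time analysis, Submartingales, Exploration and exploitation*

## I. Introduction

A learning automaton repeatedly selects one of several actions, receives a random reward or penalty, and revises its action probabilities [2]. Its purpose is to concentrate these probabilities on the action $\alpha_m$ that is rewarded most often. Most convergence proofs rest on showing that $p_m(t)$, the probability of this action, tends to move upward.

**Non-Estimator LA:** For the Linear Reward-Inaction scheme, $p_m(t)$ is a submartingale from the first iteration. The study of such step-by-step improvement goes back to the theory of absolute expediency [3]. It was developed further by Börgers, Morales and Sarin [4].

**Estimator-based LA:** Pursuit schemes, such as the Discretized Pursuit Automaton (DPA) [5], move toward the action with the best reward estimate. Early estimates may be wrong, so improvement is claimed only after a time $t_0$ that depends on the Environment [1], [6].

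The second family thus postpones its guarantee of improvement in the hope of finishing sooner. This paper determines how much such a postponement is worth.

## II. Proof Methodologies and Earlier Results

### A. Prior Work

Rajaraman and Sastry [6] analyzed pursuit schemes through the eventual monotonicity of $p_m(t)$. Martin and Tilak [7] re-examined the convergence argument. Zhang *et al.* [1] based their finite-time analysis of the DPA on an eventual submartingale property, and reported a dilemma between the Learning Period and the Converging Period. These works concern particular schemes and give no lower bound for the trade-off.

The closest lower bounds concern procedures that stop and announce a decision. Farrell [8] showed that testing the sign of an unknown mean $H$ needs order $H^{-2}\ln\ln(1/H)$ samples along a sequence $H\to0$. Jamieson *et al.* [9] and Chen, Li and Qiao [10] developed the corresponding theory for identifying a best action. Our lower bound borrows their device of comparing many scales in an Environment with tied actions. The iterated logarithm of the length of a time window is also familiar from the theorem of Darling and Erdős [11].

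Our construction uses several known ingredients:

- successive elimination [15], and importance weighting with a uniform sampling floor [16];
- pairwise updates of replicator type [4];
- a small restoring term, as in the penalized schemes of [12], [13];
- a negative power of an action probability as a Lyapunov function, as in [14].

### B. Difficulty of the Problem

An automaton never has to stop. It may favor an action and later withdraw that preference, so the bounds for stopping rules do not apply directly. Indeed, we shall see that their iterated logarithm can disappear altogether. The task is to determine how often a given Learning Period permits such withdrawals.

### C. Goal and Contributions of this Paper

Under the assumptions of Section III, we establish the following.

- We give a lower bound on the convergence time of every automaton with a prescribed Learning Period, with no restriction on memory or randomization.
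- We construct automata that approach this bound, including its leading constant, for every number of actions.
- We show that a sure guarantee ($\theta=0$) and a high-probability guarantee ($\theta>0$) obey different laws. In the latter case, monotonicity and the submartingale property have the same price.

## III. Notations and the Model

- $r\ge2$: the number of actions.
- $\mathbf D=(d_1,\dots,d_r)\in[0,1]^r$: the reward probabilities. Guarantees are required only when the maximum $d_m$ is unique.
- $H=d_m-\max_{j\ne m}d_j$: the gap. We write $m'$ for a fixed second-best action.
- $\mathbf P(t)=(p_1(t),\dots,p_r(t))$: the action probabilities at time $t=0,1,\dots$
- $I_t$ and $X_t\in\{0,1\}$: the action drawn from $\mathbf P(t)$ and its response, with $X_t=1$ denoting a reward.
- $\mathcal F_t$: the information generated by the actions and responses before time $t$, and by the automaton's private coins up to time $t$.

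An *automaton* is any rule for computing $\mathbf P(t)$ from this information. The same rule serves all Environments, so it does not know $H$. Its *drift*
$$\mu_i(t;\mathbf D)=E_{\mathbf D}[p_i(t+1)-p_i(t)\mid\mathcal F_t]$$
is determined by the rule at every history, and is affine in $\mathbf D$.

**Definition 1.** An automaton has *Learning Period* $(t_0,\theta)$ if every Environment, with gap $H$, satisfies
$$\Pr_{\mathbf D}\big(\mu_m(t;\mathbf D)\ge0\text{ for all }t\ge t_0(H)\big)\ge1-\theta. \tag{1}$$

For $\theta=0$, this says that $p_m(t)$, $t\ge t_0(H)$, is a submartingale.

**Definition 2.** For a fixed $\varepsilon>0$, the *convergence time* $T(H)$ is the least $t$, possibly infinite, such that every Environment with gap at least $H$ satisfies
$$\Pr_{\mathbf D}\big(p_m(s)\ge1-\varepsilon\text{ for all }s\ge t\big)\ge1-\varepsilon.$$

We measure the brevity of the Learning Period by
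$$\omega(H)=\frac1{H^2t_0(H)},\qquad 0<H\le1.$$
The function $t_0$ is *admissible* if $t_0\ge1$, $\omega\ge1$, and neither function decreases as $H$ decreases. Finally, set
$$c_r=\frac{r^2}{2(r-1)},\qquad
L(H)=\begin{cases}\max\{1,\min\{\omega(H),\ln H^{-2}\}\},&\theta=0,\\ \max\{1,\ln\omega(H)\},&\theta>0.\end{cases}$$
For real $x\ge1$, we abbreviate $\omega_x=\omega(x^{-1/2})$ and $L_x=L(x^{-1/2})$. Both are nondecreasing in $x$. Admissibility also gives
$$\omega_{cx}\le c\,\omega_x,\qquad L_{cx}\le cL_x\qquad(c\ge1). \tag{2}$$

## IV. The Previous Analysis of the Two Periods

In Table II of [1], as $t_0$ is reduced from 1,124 to 798 and then to 603, the total time bound rises from 9,293 to 12,343 and then to 881,940. These figures come from a conservative formula for a DPA whose step size is chosen using $H$. They do not show whether a different automaton could escape the dilemma.

The confidence parameter $\theta$ is essential in that analysis, because the DPA does not satisfy (1) with $\theta=0$ for any finite $t_0$. To see this, take a step size below $1/r$ and an Environment in $(0,1)^r$. With positive probability, an inferior action is rewarded at time 0, and $\alpha_m$ is selected and penalized at times $1,\dots,t-1$, where $t\ge2$. Any reward at time $t$ then leaves the inferior estimate at 1 and the estimate of $\alpha_m$ at most $1/2$, so $p_m$ falls. A penalty leaves $p_m$ unchanged. The drift is therefore negative.

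We accordingly treat both $\theta=0$ and $\theta>0$.

## V. The Proposed Analysis of the Trade-off

**Theorem 1.** *Fix $r\ge2$, $\varepsilon>0$ and $\theta\ge0$ with $\varepsilon+\theta<1/r$. For every $\kappa>0$ there is a constant $C=C(r,\varepsilon,\theta,\kappa)$ such that the following statements hold for every admissible $t_0$.*

*(i) Every automaton with Learning Period $(t_0,\theta)$ satisfies*
$$T(H)\ge H^{-2}\big((c_r-\kappa)\ln L(H)-C\big)$$
*along a sequence $H\to0$.*

*(ii) Some automaton with Learning Period $(t_0,\theta)$ satisfies*
$$T(H)\le H^{-2}\big((c_r+\kappa)\ln L(H)+C\big)\quad\text{for all }H\in(0,1].$$

*(iii) If $\theta>0$, both statements remain true when "$\mu_m(t;\mathbf D)\ge0$" in (1) is replaced by "$p_m(t+1)\ge p_m(t)$".*

### A. The Freedom Left by a Learning Period

For $t\ge1$, let
$$h_t=\inf\{H\in(0,1]:t_0(H)\le t\}.$$
At time $t$, the guarantee is in force for all gaps larger than $h_t$, and for no smaller gap. The function $h_t$ is nonincreasing, and $h_t\le t^{-1/2}$.

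**Lemma 1.** *For real $1\le a\le b$,*
$$\Big|\sum_{a\le t\le b}h_t^2-\int_a^b\frac{dx}{x\omega_x}\Big|\le2.$$

*Proof.* The function $x/\omega_x=t_0(x^{-1/2})$ is nondecreasing, so $h_t^2=\int_1^\infty\mathbf 1\{x/\omega_x>t\}\,x^{-2}dx$. Hence
$$\int_a^bh_t^2\,dt=\int_1^\infty\big(\min\{x/\omega_x,b\}-a\big)_+\frac{dx}{x^2}.$$
The range $x<a$ contributes nothing, and the range $x>b$ contributes between 0 and 1. The remaining range contributes $\int_a^b dx/(x\omega_x)$ minus a number in $[0,1]$. Since $h_t^2$ is monotone and at most 1, its sum and its integral differ by at most 1. ∎

### B. The Lower Bound

For $0\le y\le1/4$, let $\mathbf D^{i,y}$ have
$$d_i=\tfrac12+y(1-1/r),\qquad d_j=\tfrac12-y/r\quad(j\ne i).$$
Its gap is $y$. For $y=0$ all actions are tied, and we denote the corresponding law by $\Pr_0$. On each $\mathcal F_t$, all these laws are equivalent.

**Lemma 2.** *Fix $i$, $\eta\in(0,1)$, integers $s_0<\dots<s_K$, and a stopping time $\nu\ge s_0$. For $s_0\le t<s_K$, let $y_t\in[0,1/4]$ be numbers with $\sum y_t^2\le3$. Suppose that $\mu_i(t;\mathbf D^{i,y_t})\ge0$ holds $\Pr_0$-almost surely on $\{t<\nu\}$. Then the events*
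$$E_k=\Big\{\nu\ge s_k,\ \max_{s_k\le t\le s_{k+1}}|p_i(t)-p_i(s_k)|\ge\eta\Big\}$$
*satisfy $\sum_{k<K}\Pr_0(E_k)\le415/\eta^2$.*

*Proof.* Put $z_t=p_i(t\wedge\nu)$. Let $\mu_t$ and $\sigma_t^2$ be the conditional first and second moments of $z_{t+1}-z_t$ under $\Pr_0$. The one-step likelihood ratio of $\mathbf D^{i,y}$ to the tied Environment differs from 1 by at most $2y$. Thus $\mu_t\ge-2y_t\sigma_t$, and
$$E_0[z_{t+1}^2-z_t^2\mid\mathcal F_t]=2z_t\mu_t+\sigma_t^2\ge\sigma_t^2/2-8y_t^2.$$
Summing gives $\sum E_0\sigma_t^2\le50$. Since $2y_t\sigma_t\le y_t^2+\sigma_t^2$, we get $\sum E_0\mu_t^-\le53$. Also $\sum E_0\mu_t\le1$, so $\sum E_0|\mu_t|\le107$.

On each interval $[s_k,s_{k+1}]$, apply Kolmogorov's inequality to the martingale part of $z$, and Markov's inequality to its total absolute drift. The probabilities that $z$ moves by at least $\eta$ then sum to at most $200/\eta^2+214/\eta$.

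If $E_k$ occurs without such a movement, then $\nu\in[s_k,s_{k+1})$. These last events are disjoint, so they add at most 1. ∎

*Proof of Theorem 1(i).* Fix $0<\eta<1-\varepsilon-1/r$ such that $(1/c_r+4\eta)^{-1}\ge c_r-\kappa$. Let $\Lambda_0$ be large, depending only on $r,\varepsilon,\theta,\eta$. If $L$ never exceeds $\Lambda_0$, the assertion is trivial for large $C$. We may therefore assume that $L_x>\Lambda_0$ for all large $x$.

Below, $o(1)$ denotes a quantity that tends to zero as $\Lambda\to\infty$, uniformly over automata and $t_0$.

**Step 1: A long window.** We find arbitrarily large $a$, together with $b$ and $\Lambda>\Lambda_0$, such that
$$\ln(b/a)\ge\Lambda/3,\qquad\Lambda\le3\ln a,\qquad L_b\le3\Lambda. \tag{3}$$
For each action $i$, we also find a time $\nu_i$ to which Lemma 2 applies within $[a,b]$, and for which
$$\Pr_0(\nu_i<s)\le\theta+o(1)\qquad\text{for integers }s\le b. \tag{4}$$

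*Case $\theta=0$.* Take $\Lambda=L_a$ and $b=ae^{\Lambda}$. There are arbitrarily large $a$ with $L_b\le3L_a$. Otherwise, iterating $a\mapsto b\le a^2$ from a large $a_0$ would give $3^n\le L_{a_n}\le\ln a_n\le2^n\ln a_0$ for all $n$.

Set $\nu_i=\infty$ and $y_t=h_t$. By (1) and the equivalence of the laws, $\mu_i(t;\mathbf D^{i,y})\ge0$ holds $\Pr_0$-almost surely for each $y\in(h_t,1/4]$. By continuity, it also holds for $y=h_t$. Lemma 1 gives $\sum y_t^2\le2+\Lambda/\omega_a\le3$.

*Case $\theta>0$.* For large $x$, take
$$\Lambda=\ln\omega_x,\qquad a=x\omega_x^{-2/3},\qquad b=x\omega_x^{-1/3},\qquad y_t=y=x^{-1/2}.$$
Then $a\ge t_0(y)$, $a\ge x^{1/3}$ and $\sum y_t^2\le2$, and (3) holds.

Let $\nu_i$ be the first integer $t\ge a$ with $\mu_i(t;\mathbf D^{i,y})<0$. Under $\mathbf D^{i,y}$, it is finite with probability at most $\theta$. Up to time $b$, the relative entropy of that law with respect to $\Pr_0$ is at most $4by^2=4e^{-\Lambda/3}$. Pinsker's inequality gives (4).

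**Step 2: A quiet interval.** Put $s_k=\lceil a\rceil\,\lceil(\ln\Lambda)^2\rceil^k$. The window contains at least a constant times $\Lambda/\ln\ln\Lambda$ of the intervals $[s_k,s_{k+1}]$. Apply Lemma 2 to each action and sum. This yields one interval $[s,s']$ whose movement events $E^{(1)},\dots,E^{(r)}$ satisfy
$$\sum_i\Pr_0(E^{(i)})=O\big((\ln\ln\Lambda)/\Lambda\big). \tag{5}$$

Some coordinate of $\mathbf P(s)$ is always at most $1/r$. We can thus fix $i$ with $\Pr_0(p_i(s)\le1/r)\ge1/r$. Define $H$ by
$$H^2s'=\frac{\ln\Lambda}{1/c_r+4\eta},$$
and put $\mathbf D=\mathbf D^{i,H}$. Then $H=o(1)$ and $H^2s=o(1)$. Moreover $H^{-2}\le s'\le b$, so $L(H)\le3\Lambda$.

**Step 3: Change of measure.** Suppose that $T(H)\le s'$. Since $H^2s=o(1)$, the laws $\Pr_{\mathbf D}$ and $\Pr_0$ differ by $o(1)$ on $\mathcal F_s$. By (4) and Definition 2, the event $G=E^{(i)}\cap\{p_i(s)\le1/r\}$ satisfies
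$$\Pr_{\mathbf D}(G)\ge1/r-\theta-\varepsilon-o(1).$$

Let $\zeta$ be the first $t\ge s$ with $|p_i(t)-p_i(s)|\ge\eta$, capped at $s'$. Then $G\in\mathcal F_\zeta$.

Let $Y_t$ be the log-likelihood ratio of $\Pr_{\mathbf D}$ to $\Pr_0$ on $\mathcal F_t$. Its increments are bounded by $4H$. Under $\mathbf D$, their conditional means are
$$2(1+O(H^2))\sum_jp_j(t)\big(d_j-\tfrac12\big)^2=2H^2(1+o(1))\Big(\frac1{r^2}+\Big(1-\frac2r\Big)p_i(t)\Big).$$
On $G$, we have $p_i(t)\le1/r+\eta$ for $s\le t<\zeta$. Each of these means is therefore at most $H^2(1/c_r+2\eta+o(1))$. The means before time $s$ sum to $o(1)$.

The martingale part of $Y_\zeta$ has variance at most $16H^2s'$. By Chebyshev's inequality, $Y_\zeta\le H^2s'(1/c_r+3\eta)$ on $G$, except with $\Pr_{\mathbf D}$-probability $o(1)$. Hence
$$\Pr_0(G)=E_{\mathbf D}[e^{-Y_\zeta}\mathbf 1_G]\ge\big(1/r-\theta-\varepsilon-o(1)\big)\,\Lambda^{-(1/c_r+3\eta)/(1/c_r+4\eta)}.$$
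This contradicts (5) when $\Lambda_0$ is large. Consequently,
$$T(H)>s'\ge H^{-2}\,\frac{\ln L(H)-\ln3}{1/c_r+4\eta}.$$
Finally, $H\to0$ as $a\to\infty$, by (3). ∎

*Proof of the lower bound in Theorem 1(iii).* In the case $\theta>0$, let $\nu_i$ instead be the first integer $t\ge a$ with $p_i(t+1)<p_i(t)$. Then $\{\nu_i\ge s\}\in\mathcal F_s$, and (4) follows as before. On any path, at most $1+1/\eta$ of the events $E_k$ occur, since $p_i$ is nondecreasing from $s_0$ until $\nu_i$. This replaces Lemma 2, and Steps 2 and 3 are unchanged. ∎

### C. An Automaton That Approaches the Bound

The automaton eliminates inferior actions and restarts at rare random times. A restart repairs earlier mistakes, so its tests need only be reliable since the most recent restart.

Choose a small $\eta\in(0,1/10]$, and then a large $A$. Put
$$\bar L_t=\max\{A,L_t\},\qquad\ell_t=\ln\bar L_t,\qquad B=r/\eta.$$
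By (2), $\ell_{ct}\le\ell_t+\ln c$ for $c\ge1$.

The automaton maintains a probability vector $\mathbf w(t)$, which is uniform at times 0 and 1. It uses
$$p_i(t)=\frac\eta r+(1-\eta)w_i(t),\qquad\xi_i(t)=\frac{X_t\mathbf 1\{I_t=i\}}{p_i(t)}.$$
Thus $0\le\xi_i\le B$ and $E[\xi_i(t)\mid\mathcal F_t]=d_i$. To *hold* means to leave $\mathbf w$ unchanged.

**Restarts.** At time 0, each integer $t\ge2$ is independently designated a restart time with probability
$$\pi_t=\begin{cases}A^{-\eta}h_t^2,&\theta=0,\\ 1/(t\bar L_t^{1+\eta}),&\theta>0.\end{cases}$$
A Search begins at time 1. At each restart, the automaton abandons its current activity and begins a Restoration. A completed Restoration is followed by a new Search.

**Search.** The active set $S$ initially contains all actions. While $|S|\ge2$, perform the following round, whose starting time we denote by $u$.

1. *Wait.* Hold. At the checkpoints $\tau=u+\lceil u(1+\eta)^k\rceil$, $k\ge0$, compute
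$$\chi=\min_c\,2\sum_{i\in S}n_i(\hat d_i-c)^2.$$
Here $n_i$ and $\hat d_i$ are the counts and sample means since time $u$, and terms with $n_i=0$ are omitted. Proceed at the first checkpoint with $\chi\ge(1+8\eta)\ell_\tau$.

2. *Split.* Put $n=\lceil\eta\tau\rceil$ and $\delta=(\eta/r)\sqrt{\ell_\tau/\tau}$. Hold for $n$ steps, and average each $\xi_i$ over these steps. Sort the active actions by decreasing average, and cut at the first consecutive difference of at least $\delta$. Let $K$ be the upper part and $J=S\setminus K$. If there is no cut, hold until the next restart.

3. *Transfer.* If $\theta>0$, hold for $n$ more steps and then make $\mathbf w$ uniform on $K$. If $\theta=0$, put $\lambda=4r\ln(2r/\eta)/(\delta n)$. At each of the next $n$ steps, simultaneously for all $i\in K$ and $j\in J$, move the signed amount
$$\lambda w_iw_j(\xi_i-\xi_j) \tag{6}$$
from $w_j$ to $w_i$. In both cases, finish by setting $S=K$.

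When $|S|=1$, hold until the next restart.

**Restoration for $\theta>0$.** At a restart time $s$, average each $\xi_i$ over the times $0,\dots,s-1$. If the largest average exceeds all others by more than $\sqrt{\ell_s/s}$, hold until the next restart. Otherwise make $\mathbf w(s+1)$ uniform, which completes the Restoration.

**Restoration for $\theta=0$.** Choose an integer $q\ge1$ and constants $g,\beta$ with
$$\frac{8r}\eta\Big(\frac{1-2\eta}{1-\eta}\Big)^q\le\eta,\qquad g=\frac{\eta}{2r(q+2)(B+1)^2},\qquad\beta=\frac{qg\eta}{2r}.$$
Apply the update
$$w_i\leftarrow w_i\Big(1+gh_t\big[\xi_i-\mathbf w\cdot\boldsymbol\xi+h_t(\|\mathbf w\|_2^2-w_i)\big]\Big) \tag{7}$$
until the sum of $h_t^2$ over these steps reaches $2/\beta$.

From now on, $C$ denotes constants that depend only on $r$ and $\eta$. Constants in $O(\eta)$ depend only on $r$. The symbol $o(1)$ refers to $A\to\infty$, uniformly in $\mathbf D$ and $t_0$. Note that
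$$n\delta^2\ge\eta^3\ell_\tau/r^2,\qquad n\lambda^2\le C/\ell_\tau=o(1). \tag{8}$$
In particular, for large $A$, both (6) and (7) preserve positivity and total mass.

### D. Analysis of the Automaton

Fix an Environment with gap $H$, and write $x=H^{-2}$ and $\ell=\ell_x$. Let $s$ be the last restart time not exceeding $x$, with $s=1$ if there is none.

**Lemma 3.** *With probability $1-o(1)$, the restart times have the following properties.*

*(a) There is no restart in $(x,x\ell^2]$.*

*(b) $\displaystyle\int_s^{x\ell^2}\frac{dt}{t\bar L_t^{1+2\eta}}=o(1)$.*

*(c) If $\theta=0$, then $s=1$ or $\sum_{s\le t\le x}h_t^2\ge2/\beta$. If $\theta>0$, there is no restart in $[t_0(H),x]$.*

*Proof.* (a) For $\theta>0$, the relevant $\pi_t$ sum to at most $(1+2\ln\ell)/\bar L_x=o(1)$. For $\theta=0$, Lemma 1 bounds their sum by $A^{-\eta}(2+2(\ln\ell)/\omega_x)$. This is $o(1)$, because $\ell\le\ln A+\ln\omega_x$.

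(b) The range $t>x$ contributes at most $2(\ln\ell)/\bar L_x=o(1)$. Put $\Pi=\sum_{s<t\le x}\pi_t$. The event $\Pi\ge y$ requires the absence of restarts on a fixed set of times whose $\pi_t$ sum to at least $y$. Its probability is at most $e^{-y}$, so we may assume that $\Pi\le A^{\eta/2}$.

For $\theta>0$, the integral over $[s,x]$ is then at most $A^{-\eta}(1+\Pi)=o(1)$. For $\theta=0$, use
$$\bar L_t^{-1-2\eta}\le A^{-2\eta}/\omega_t+\max\{A,\ln t\}^{-1-2\eta}.$$
By Lemma 1, the integral is at most $A^{-2\eta}(3+A^\eta\Pi)+CA^{-2\eta}=o(1)$.

(c) For $\theta=0$, the times $t\le x$ with $\sum_{t\le v\le x}h_v^2<2/\beta$ have total restart probability at most $2A^{-\eta}/\beta$.

For $\theta>0$, admissibility gives $\omega_t\ge t/t_0(H)$ for $t\le x$. The probability of a restart in $[t_0(H),x]$ is therefore at most
$$A^{-1}+\int_0^\infty\max\{A,y\}^{-1-\eta}dy=o(1).\qquad∎$$

We henceforth condition on restart times that satisfy (a)–(c).

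**Lemma 4.** *A Search begins between times $s$ and $x+1$ with*
$$w_m,\ w_{m'}\ge(1-2\eta)/r,$$
*except with probability at most $2\eta$ if $\theta=0$, and $o(1)$ if $\theta>0$.*

*Proof.* This is immediate if $s=1$, so assume $s\ge2$.

Suppose that $\theta>0$. Since $H\le s^{-1/2}$, the reset at $s$ is omitted only if some average has an error of at least $(\sqrt{\ell_s}-1)/(2\sqrt s)$. By Chebyshev's inequality, this has probability at most $C/\ell_s$.

Suppose that $\theta=0$. By (c), the last Restoration is completed by time $x+1$. Fix $i\in\{m,m'\}$ and put $V_t=w_i(t)^{-q}$.

Write (7) as $w_i\leftarrow w_i(1+z)$. Then
$$|z|\le gh_t(B+1)\le\frac1{2(q+2)},\qquad E[z\mid\mathcal F_t]\ge gh_t\big(-H+h_t(1/r-w_i)\big).$$
In this range, $(1+z)^{-q}\le1-qz+q(q+1)z^2$, and the last term is at most $\beta h_t^2$. Also,
$$1/r-w_i\ge\eta/r-\mathbf 1\{w_i>(1-\eta)/r\}.$$
With $V^*=(2r/\eta)(r/(1-\eta))^q$, these bounds give
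$$E[V_{t+1}\mid\mathcal F_t]\le(1+qgh_tH-\beta h_t^2)V_t+\beta h_t^2V^*.$$

Define $\tilde V_t=V_t\exp(-2qgH\sum_{1\le v<t}h_v)$. Since $H\sum_{v\le x}h_v\le2$ and $qg\le1/8$, we have $V_t\le2\tilde V_t$ for $t\le x+1$. Using $1+y-y'\le e^{2y}(1-y')$ for $y\ge0$ and $0\le y'\le1/2$, we obtain at each Restoration step
$$E\tilde V_{t+1}-V^*\le(1-\beta h_t^2)(E\tilde V_t-V^*). \tag{9}$$
These steps occur at deterministic times, given the restarts.

A step of (6) multiplies the conditional expectation of $V$ by at most $1+q\lambda H+C\lambda^2$. For a round with $\tau\le x$, we have $n\lambda H\le C/\sqrt{\ell_\tau}$. A Search has at most $r-1$ rounds. By (8), the product of these predictable factors over any Search before time $s$ is $1+o(1)$. Such a Search therefore at most doubles $E\tilde V$.

Initially $\tilde V=r^q\le V^*$. By (9) and induction, $E\tilde V\le4V^*$ at every restart up to $s$, and $E\tilde V\le(1+3e^{-2})V^*\le2V^*$ whenever one of the corresponding Restorations is completed. Thus $EV\le4V^*$ at the beginning of the last Search. Markov's inequality and the choice of $q$ give $\Pr(w_i<(1-2\eta)/r)\le\eta$. ∎

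**Lemma 5.** *There is a deterministic integer $t^*=(1+O(\eta))c_rx\ell$ with the following property. With conditional probability $1-o(1)$, the Search of Lemma 4 never removes $m$, and has reached $S=\{m\}$ and $w_m\ge1-\eta$ by time $t^*$.*

*Proof.* All times considered are below $x\ell^2$. Hence no restart intervenes, and $\ell_\tau\le\ell+2\ln\ell\le(1+\eta)\ell$. We show inductively that every round starts with these properties:

- **(P1)** $u\le\eta x\ell$.
- **(P2)** Each inactive action is strictly worse than every active action, and has weight at most $\eta/r$.
- **(P3)** $w_m,w_{m'}\ge(1-2\eta-o(1))/r$.

They hold in the first round. There are at most $r-1$ rounds, so we may discard events of probability $o(1)$ in each.

During a Wait, the action-response pairs are independent and identically distributed. For the analysis, extend this sequence indefinitely. At a checkpoint, put
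$$Q=\min_c2\sum_{i\in S}n_i(d_i-c)^2,\qquad Z=2\sum_{i\in S}n_i(\hat d_i-d_i)^2.$$
The triangle inequality gives $|\sqrt\chi-\sqrt Q|\le\sqrt Z$.

Given the actions, the variables $2\sqrt{n_i}(\hat d_i-d_i)$ are independent. By Hoeffding's lemma [17], their moment generating functions are at most $e^{y^2/2}$ at every real $y$. Averaging over a Gaussian $y$ gives $Ee^{cZ}\le(1-c)^{-r/2}$ for $0<c<1$. Hence
$$\Pr(Z\ge y)\le Ce^{-y/(1+\eta)}. \tag{10}$$

*The Wait does not end too early.* Call a checkpoint *early* if $\max_{i\in S}(d_m-d_i)\le\eta\sqrt{\ell_\tau/\tau}$. At such a checkpoint $Q\le\eta^2\ell_\tau$, so ending the Wait requires
$$Z\ge(\sqrt{1+8\eta}-\eta)^2\ell_\tau\ge(1+\eta)(1+2\eta)\ell_\tau.$$
By (10), this has probability at most $C\bar L_\tau^{-1-2\eta}$. The $k$-th checkpoint is at least $u(1+\eta)^k$. The sum over the early checkpoints below $x\ell^2$ is therefore at most
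$$C\Big(A^{-1}+\int_s^{x\ell^2}\frac{dt}{t\bar L_t^{1+2\eta}}\Big),$$
which is $o(1)$ by Lemma 3(b).

*The Wait does not end too late.* Put $\bar p=\sum_{j\in S\setminus\{m\}}p_j$. By (P2) and (P3), both $p_m$ and $\bar p$ are at least $(1-4\eta)/r$, and their sum is at least $1-2\eta$. Replacing the inferior active reward probabilities by their weighted mean gives
$$\min_c2\sum_{i\in S}p_i(d_i-c)^2\ge\frac{2p_m\bar p}{p_m+\bar p}H^2\ge(1-O(\eta))\frac{H^2}{c_r}. \tag{11}$$

Consider the first checkpoint with $\tau-u\ge(1+c'\eta)c_rx\ell$, where $c'$ is a sufficiently large constant depending only on $r$. By Chebyshev's inequality and (10), with probability $1-o(1)$, every $n_i\ge(1-\eta)p_i(\tau-u)$ and $Z\le\eta^2\ell$. Then (11) gives
$$\chi\ge(1+8\eta)(1+\eta)\ell\ge(1+8\eta)\ell_\tau.$$
By (P1), this checkpoint is at most $(1+O(\eta))c_rx\ell$. The Split and the Transfer add $2\lceil\eta\tau\rceil$ steps, so the round ends by a time $t^*$ of the stated form.

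*The Split is correct.* By (8) and Chebyshev's inequality, all averages are within $\delta/4$ of their means with probability $1-o(1)$. If there were no cut, the active reward probabilities would span at most $r\delta$, and the checkpoint would have been early. Hence there is a cut, and
$$d_i-d_j\ge\delta/2,\qquad d_m-d_i\le r\delta\qquad(i\in K,\ j\in J). \tag{12}$$
In particular, $m\in K$.

If $|K|\ge2$, then $m'\in K$ and $H\le r\delta$, which gives $\tau\le\eta^2x\ell_\tau$. The next round then starts by time $3\tau\le\eta x\ell$. This proves (P1).

*The Transfer preserves (P2) and (P3).* This is immediate for $\theta>0$. For $\theta=0$, the increment of $\ln w_i$ has conditional mean
$$\lambda\sum_jw_j(d_i-d_j),$$
up to an error of at most $C\lambda^2$. Here $j$ ranges over the side of the cut opposite to $i$. The conditional variance is at most $C\lambda^2$.

By (8) and Kolmogorov's inequality, with probability $1-o(1)$, the change in every $\ln w_i$ stays within $o(1)$ of the sum of these main terms throughout the Transfer. For $i\in K$, the terms are nonnegative, so $w_i$ retains at least a fraction $1-o(1)$ of its value. In particular, $w_m\ge1/(2r)$ throughout.

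For an action in $J$, (12) now shows that the terms sum to at most $-n\lambda\delta/(4r)=-\ln(2r/\eta)$. Its final weight is at most $\eta/r$.

This completes the induction. The last round leaves $S=\{m\}$ and $w_m\ge1-\eta$. ∎

*Proof of Theorem 1(ii) and of the upper bound in (iii).* For large $A$, we have $t_0(H)\le x\le t^*<x\ell^2$.

*Case $\theta=0$.* Holding gives zero drift. Update (6) gives $w_m$ a nonnegative drift whichever side of the cut contains $m$, and zero drift if $m$ is inactive. Update (7) gives it the drift
$$gh_tw_m\sum_{j\ne m}w_j\big[d_m-d_j+h_t(w_j-w_m)\big].$$
This is nonnegative for $t\ge t_0(H)$, since then $h_t\le H$. These statements hold at every history and for all restart times, so (1) holds with $\theta=0$.

By Lemmas 3–5, $w_m(t^*)\ge1-\eta$ with probability at least $1-2\eta-o(1)$. From time $t^*$, the process $1-w_m$ is a nonnegative supermartingale. On the preceding event, it ever exceeds $\sqrt\eta$ with conditional probability at most $\sqrt\eta$. Thus $p_m(t)\ge(1-\eta)(1-\sqrt\eta)$ for all $t\ge t^*$, with probability at least $1-2\eta-\sqrt\eta-o(1)$.

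*Case $\theta>0$.* For $t\ge x\ell^2$, the bound $\ell_t\le\ell+\ln(t/x)$ gives $\sqrt{\ell_t/t}\le H/2$. Apply Kolmogorov's inequality on dyadic time ranges. Except with probability $C/\ell^2$, all running averages of the $\xi_i$ have error less than $H/4$ at all these times. Every restart after $x\ell^2$ then results in holding.

Together with Lemmas 3–5, this gives an event of probability $1-o(1)$ on which $w_m$ is nondecreasing from time $t_0(H)$ and equals 1 from time $t^*$. This proves the monotone version.

In this automaton, $\mathbf w(t+1)$ is $\mathcal F_t$-measurable, because restarts are drawn in advance and every change is decided at least one step beforehand. The drift of $p_m$ therefore equals its actual increment, so (1) also holds for large $A$.

In both cases, choose $\eta$ small and then $A$ large, depending only on $r,\varepsilon,\theta,\kappa$. The required accuracy is reached by time
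$$t^*\le(c_r+\kappa)H^{-2}\big(\ln L(H)+\ln A\big).$$
This bound does not increase with $H$, so it also covers Environments with larger gaps. ∎

## VI. Examples of the Trade-off

Letting $\kappa\downarrow0$ in Theorem 1 gives the following.

**Corollary 1.** *Let $t_0$ be admissible and $\varepsilon+\theta<1/r$. Among automata with Learning Period $(t_0,\theta)$, a convergence time $T(H)=O(H^{-2})$ is attainable if and only if $\omega$ is bounded. If $\omega$ is unbounded, then*
$$\inf_{\text{automata}}\ \limsup_{H\downarrow0}\frac{H^2T(H)}{\ln L(H)}=\frac{r^2}{2(r-1)}.$$

Since $t_0(H)\le H^{-2}$, the same formula holds for the Converging Period $T(H)-t_0(H)$. Table I lists some cases. Its last row uses the fact that the constant $C$ in Theorem 1 does not depend on $t_0$.

**TABLE I:** The optimal leading term of $H^2T(H)/c_r$.

| $t_0(H)$ for small $H$ | $\theta=0$ | $\theta>0$ |
|---|---|---|
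| $H^{-b}$, $0\le b<2$ | $\ln\ln(1/H)$ | $\ln\ln(1/H)$ |
| $H^{-2}/(\ln(1/H))^a$, $a\ge1$ | $\ln\ln(1/H)$ | $\ln\ln\ln(1/H)$ |
| $H^{-2}/(\ln(1/H))^a$, $0<a<1$ | $a\ln\ln(1/H)$ | $\ln\ln\ln(1/H)$ |
| $H^{-2}/k$, with $H\to0$ and then $k\to\infty$ | $\ln k$ | $\ln\ln k$ |

## VII. Discussion of the Bounds

The proofs explain why there are two laws. When the leading actions are nearly tied, an automaton occasionally favors the wrong one and must later undo that preference. Measure time on a logarithmic scale.

- With $\theta>0$, an abrupt reset is allowed. However, it must usually avoid the interval from $t_0(H)$ to $H^{-2}$, whose length is $\ln\omega$.
- With $\theta=0$, only a slow restoration is possible, and it takes a length of order $\omega$. Alternatively, the automaton can avoid mistakes over the whole past, whose length is $\ln H^{-2}$.

In each case, the tests must be reliable over about $L$ scales, which requires evidence of size $\ln L$. The constant $c_r$ is the cost of collecting this evidence while the best action still has probability $1/r$.

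The scope of the results should be noted. They concern one automaton serving all gaps, and they do not identify the best step size of a DPA tuned to a known Environment. The constructed automata are designed for a given $\varepsilon$ and retain a small sampling floor. Their lower-order constants have not been optimized, and we make no claim about their speed at moderate gaps.

## VIII. Conclusions

For automata that do not know the gap, the dilemma observed in [1] is unavoidable. We have determined its leading term for every admissible Learning Period and every fixed number of actions, provided that $\varepsilon+\theta<1/r$. Convergence in time $O(H^{-2})$ requires a Learning Period of that same order. A period shorter by a factor $\omega$ costs a factor $\ln\ln\omega$ under a high-probability guarantee, and $\min\{\ln\omega,\ln\ln(1/H)\}$ under a sure one. Under the high-probability guarantee, weakening monotonicity to the submartingale property gains nothing to leading order.
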